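# A Short Proof of the Gradient Identities for Exponential Family Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein's lemma turns score-function gradients into reparameterization gradients. Lin, Khan and Schmidt (2019) use it to prove Bonnet's and Price's theorems for Gaussian variance-mean mixtures, and the implicit reparameterization trick for bivariate exponential-family mixtures, under weak smoothness assumptions. We give a shorter proof of all three identities. Clipping the test function removes every boundary term in the Gaussian case without a tail estimate. Differentiating a triangular system row by row gives the implicit trick without solving the system. We need no additional hypotheses. The argument covers any number of variables, and it shows that the boundary condition on the test function can be dropped when the derivatives of the conditional CDFs vanish at the endpoints.

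## 1. Introduction

Stein's lemma (Stein, 1981) is an integration-by-parts formula for expectations. For a Gaussian distribution it gives the gradient of an expectation with respect to the mean (Bonnet, 1964) and the covariance (Price, 1958). Lin et al. (2019) extend these identities to mixtures and to test functions of limited smoothness. Their main results are their Theorems 6 and 7, on Gaussian variance-mean mixtures, and their Theorem 8, on implicit reparameterization.

The difficulty is that the test function obeys no pointwise growth bound, so boundary terms cannot simply be discarded. Lin et al. reach Price's theorem for mixtures through five lemmas:

- a Gaussian tail estimate;
- the univariate Stein lemma;
- its multivariate version, obtained from conditional means and variances;
- two matrix identities.

For the implicit trick they invert a Jacobian, differentiate the resulting quotients, and cancel terms between two applications of Stein's lemma.

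In this work, we replace the five lemmas by one, whose proof uses nothing about Gaussians. If the test function is bounded, the boundary term vanishes as soon as the other factor does. Clipping and dominated convergence reduce the general case to this one. Bonnet's theorem then takes one application of the lemma, and Price's theorem takes two. For the implicit trick, we differentiate the $j$-th defining equation in the $j$-th variable and sum over $j$.

## 2. Related Works

The formal calculations are known. Rezende et al. (2014) exchange parameter derivatives of the Gaussian density for spatial derivatives and integrate by parts, for twice differentiable test functions. We use the same density identities. Sklaviadis et al. (2026) also give a brief Gaussian derivation, which assumes a $C^2$ test function and takes Stein's identity as given. Voigtlaender (2017) proves Price's theorem for tempered distributions by Fourier analysis. This allows rougher test functions than ours, but excludes functions such as $e^z$.

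The implicit gradient built from conditional CDFs appears in Graves (2016) and Figurnov et al. (2018). Jankowiak and Obermeyer (2018) observe that the velocity field of a smooth reparameterization solves the continuity equation, and that this equation gives an unbiased gradient when boundary terms vanish; see also Parmas and Sugiyama (2021). We adopt their viewpoint, but verify the equation directly, with no inverse map or change of variables.

Boundary terms are usually handled in one of three ways. Stein (1981) uses a Fubini argument based on a Gaussian tail integral. Ernst et al. (2019) build the boundary condition into the class of test functions and then give sufficient conditions for membership. Finally, one can use $\int_{\mathbb R^d}\nabla F=0$ for $F\in W^{1,1}(\mathbb R^d)$ (see Liu, 2026), which requires a further integrability check on the product $F$ and fails on a half-line. Clipping avoids these steps.

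Clipping is a standard device for Sobolev functions (Leoni, 2017), and integration by parts under integrability assumptions alone is familiar for differentiable measures (Bogachev, 2010). We therefore claim no priority for Lemma 1. Our contribution is the short, complete route to the three mixture identities.

## 3. Smoothness Assumptions

All functions are measurable, intervals may be unbounded, and $\partial_j$ means $\partial/\partial z_j$.

**Definition 1.** A function on an open interval is *locally AC* if it is absolutely continuous on each compact subinterval. A function on a product of open intervals is *locally ACL* if, for each $j$, it is locally AC in $z_j$ for almost every value of the other coordinates.

Continuously differentiable functions are locally ACL. We use one textbook fact about absolute continuity (Folland, 1999, Section 3.5).

**Property 1.** If $h$ and $G$ are locally AC, then so is $hG$, and $(hG)'=hG'+h'G$ almost everywhere. On each compact subinterval $[s,t]$,
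$$\int_s^t (hG'+h'G)=h(t)G(t)-h(s)G(s).$$

As Lin et al. (2019, Section 3) do, we assume throughout that the parameter derivative can be taken under the integral sign:
$$\nabla_\lambda\int h\,q=\int h\,\nabla_\lambda q,\qquad\text{with both integrals absolutely convergent.}\tag{1}$$
For a mixture, $q$ is the joint density, as in their proofs.

## 4. Expectations and Integration along Lines

An expectation is *well-defined* if it converges absolutely. Lin et al. (2019, Section 4) make the standing assumption that the expectations they use are well-defined in the product measure. Our theorems name the ones we need.

By Fubini's theorem, a function that is integrable in a product measure is integrable on almost every line in a given coordinate direction. Its integral can be computed by integrating along these lines first. We may therefore apply a univariate identity to $z_j$ while holding all other variables fixed, including the mixing variable. We call this applying the identity *along* $z_j$.

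## 5. Identities for Univariate Distributions

The following lemma has no boundary condition on the test function $h$.

**Lemma 1 (Stein's Lemma):** *Let $h,G:(a,b)\to\mathbb R$ be locally AC, with $\liminf|G|=0$ at both endpoints. If $hG'$ and $h'G$ are integrable, then*
$$\int_a^b hG'=-\int_a^b h'G.$$

**Proof:** Let $h_n=\max\{-n,\min\{h,n\}\}$. Clipping is 1-Lipschitz, so $h_n$ is locally AC, with $|h_n|\le|h|$ and $|h_n'|\le|h'|$ almost everywhere. Once $n>|h(z)|$, we have $h_n=h$ near $z$. Hence $h_n\to h$ and $h_n'\to h'$ almost everywhere.

Choose $s_k\to a$ and $t_k\to b$ along which $G\to0$. By Property 1,
$$\left|\int_{s_k}^{t_k}(h_nG'+h_n'G)\right|\le n\big(|G(s_k)|+|G(t_k)|\big).$$
Let $k\to\infty$ and then $n\to\infty$. Dominated convergence applies both times, with the bound $|hG'|+|h'G|$. $\square$

When $G$ is a Gaussian density, this is the classical Stein identity. When $G$ is the parameter derivative of a CDF, it is the univariate implicit reparameterization trick.

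## 6. Identities for Exponential-family Mixtures

### 6.1 Identities for Gaussian Variance-mean Mixtures

Let $w$ have any distribution $\pi$ that does not depend on $(\mu,\alpha,\Sigma)$. Given $w$, let $z\in\mathbb R^d$ have density
$$g(z\mid w)=\mathcal N\big(z\mid\mu+u(w)\alpha,\ v(w)\Sigma\big),$$
where $v(w)>0$ and $\Sigma$ is positive definite. Expectations are over $(w,z)$. The gradient $\nabla_\Sigma L$ is the symmetric matrix satisfying $dL=\operatorname{tr}(\nabla_\Sigma L\,d\Sigma)$.

**Theorem 1 (Bonnet's Theorem):** *Let $h:\mathbb R^d\to\mathbb R$ be locally ACL. Each of the identities*
$$\nabla_\mu\mathbb E[h(z)]=\mathbb E[\nabla_z h(z)],\qquad \nabla_\alpha\mathbb E[h(z)]=\mathbb E[u(w)\nabla_z h(z)]$$
*holds when its right-hand side is well-defined.*

**Theorem 2 (Price's Theorem):** *Let $h:\mathbb R^d\to\mathbb R$ and $\nabla_z h$ be locally ACL. If the two expectations on the right are well-defined, then*
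$$\nabla_\Sigma\mathbb E[h(z)]=\tfrac12\,\mathbb E\big[\Sigma^{-1}(z-\mu-u(w)\alpha)\,\nabla_z^T h(z)\big]=\tfrac12\,\mathbb E\big[v(w)\nabla_z^2h(z)\big].$$

Appendix A contains both proofs. These are Theorems 6 and 7 of Lin et al. (2019), without their continuity assumptions and without their hypothesis on $\mathbb E[v(w)h(z)]$. Their two corollaries follow by integrating over $w$ first.

**Example 1.** Taking $u=0$ and $v=1$ gives a Gaussian with arbitrary covariance. The four mixtures considered by Lin et al. arise as follows.

| Distribution of $z$ | Distribution of $w$ | $u(w)$ | $v(w)$ |
|---|---|---|---|
| Skew Gaussian | Standard Gaussian | $\lvert w\rvert$ | $1$ |
| Exponentially modified Gaussian | Exponential | $w$ | $1$ |
| Student's t | Inverse gamma | $0$ | $w$ |
| Normal inverse Gaussian | Inverse Gaussian | $w$ | $w$ |

### 6.2 Identities for Continuous Exponential-family Mixtures

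Let $\lambda$ be one scalar component of the parameter. On a fixed domain $\prod_{j=1}^d(a_j,b_j)$, consider
$$q=q_1\cdots q_d,\qquad q_j=q(z_j\mid z_{1:j-1},\lambda),\qquad \psi_j=\int_{a_j}^{z_j}q(t\mid z_{1:j-1},\lambda)\,dt.$$
Each conditional density $q_j$ is positive, locally ACL in $z$, and differentiable in $\lambda$. The setting of Lin et al. is $d=2$ with exponential-family factors. We do not use the exponential form.

As in their proof, differentiation commutes with the integral defining $\psi_j$. Precisely, for $\theta\in\{\lambda,z_1,\dots,z_{j-1}\}$ and almost every $z_{1:j-1}$, we assume that
$$\partial_\theta\psi_j\ \text{ is locally AC in }z_j,\qquad \partial_j\partial_\theta\psi_j=\partial_\theta q_j\quad\text{a.e.}\tag{2}$$

Let $\Psi=(\psi_1,\dots,\psi_d)^T$. Its Jacobian is lower triangular with diagonal $q_1,\dots,q_d$, so we can define
$$f=[\nabla_z\Psi]^{-1}\partial_\lambda\Psi.$$

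**Theorem 3 (Implicit Reparameterization Trick):** *Let $h$ be locally ACL. Suppose that, for each $j$,*

*(i) $\partial_j(hqf_j)$ is integrable;*

*(ii) $hqf_j\to0$ at both ends of almost every line in direction $j$.*

*Then*
$$\partial_\lambda\mathbb E_q[h(z)]=-\mathbb E_q\Big[\sum_{j=1}^d f_j(z)\,\partial_jh(z)\Big].$$

The proof is in Appendix B.1. For $d=1$ and $d=2$, this gives Theorems 5 and 8 of Lin et al. (2019); Appendix B.2 checks that their hypotheses imply ours. Lemma 1 also lets us remove the boundary condition (ii).

**Corollary 3.1.** *Suppose that the derivatives $\partial_\theta\psi_j$ in (2) tend to zero at both ends of $(a_j,b_j)$, and that each $\mathbb E_q[f_j\partial_jh]$ is well-defined. Then Theorem 3 holds without (ii).*

The first hypothesis concerns only the distribution. It holds whenever $\psi_j$ and $\int q_j\,dz_j=1$ can be differentiated under the integral sign with absolutely convergent integrals. The corollary is proved in Appendix B.3.

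## References

Bogachev, V. I. *Differentiable Measures and the Malliavin Calculus*. American Mathematical Society, 2010.

Bonnet, G. Transformations des signaux aléatoires à travers les systèmes non linéaires sans mémoire. *Annales des Télécommunications*, 19:203–220, 1964.

Ernst, M., Reinert, G., and Swan, Y. First order covariance inequalities via Stein's method. arXiv:1906.08372, 2019.

Figurnov, M., Mohamed, S., and Mnih, A. Implicit reparameterization gradients. *NeurIPS*, 2018.

Folland, G. B. *Real Analysis*, second edition. Wiley, 1999.

Graves, A. Stochastic backpropagation through mixture density distributions. arXiv:1607.05690, 2016.

Jankowiak, M. and Obermeyer, F. Pathwise derivatives beyond the reparameterization trick. *ICML*, 2018.

Leoni, G. *A First Course in Sobolev Spaces*, second edition. American Mathematical Society, 2017.

Lin, W., Khan, M. E., and Schmidt, M. Stein's lemma for the reparameterization trick with exponential family mixtures. arXiv:1910.13398, 2019.

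Liu, Q. Integration by parts on $\mathbb R^d$ and Stein's identity. Notes, University of Texas at Austin, 2026.

Parmas, P. and Sugiyama, M. A unified view of likelihood ratio and reparameterization gradients. *AISTATS*, 2021.

Price, R. A useful theorem for nonlinear devices having Gaussian inputs. *IRE Transactions on Information Theory*, 4(2):69–72, 1958.

Rezende, D. J., Mohamed, S., and Wierstra, D. Stochastic backpropagation and approximate inference in deep generative models. *ICML*, 2014.

Sklaviadis, S., Möllenhoff, T., Martins, A. F. T., Figueiredo, M. A. T., and Khan, M. E. A Stein identity for $q$-Gaussians with bounded support. arXiv:2603.03673, 2026.

Stein, C. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9(6):1135–1151, 1981.

Voigtlaender, F. A general version of Price's theorem. arXiv:1710.03576, 2017.

## Appendix A. Gradient Identities for Gaussian Variance-mean Mixtures

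Integrals in this appendix are with respect to $dz\,\pi(dw)$. For fixed $w$, the density $g$ is smooth, and $g$ and its first derivatives tend to zero at both ends of every coordinate line. Any of them, multiplied by a function of $w$, can serve as $G$ in Lemma 1.

### A.1 Proof of Theorem 1

The density depends on $z,\mu,\alpha$ only through $z-\mu-u\alpha$, so $\partial_{\alpha_j}g=-\partial_j(ug)$. By (1) and Lemma 1 along $z_j$,
$$\partial_{\alpha_j}\mathbb E[h]=-\int h\,\partial_j(ug)=\int ug\,\partial_jh.$$
The first integral converges absolutely by (1), and the second by hypothesis. For $\mu_j$, replace the factor $u$ by $1$. $\square$

### A.2 Proof of Theorem 2

Put $x=z-\mu-u\alpha$ and $r=\Sigma^{-1}x$. Differentiating
$$\log g=-\tfrac d2\log(2\pi v)-\tfrac12\log\det\Sigma-\tfrac1{2v}\,x^T\Sigma^{-1}x$$
gives
$$v\nabla_zg=-rg,\qquad 2\nabla_\Sigma g=\big(v^{-1}rr^T-\Sigma^{-1}\big)g=v\nabla_z^2g.$$
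Use (1), then Lemma 1 along $z_j$, and then Lemma 1 along $z_i$ with test function $\partial_jh$:
$$2\big(\nabla_\Sigma\mathbb E[h]\big)_{ij}=\int h\,\partial_j\partial_i(vg)=-\int\partial_jh\;\partial_i(vg)=\int vg\,\partial_i\partial_jh.$$
The first integral converges absolutely by (1). The last two expressions are $\mathbb E[r_i\,\partial_jh]$ and $\mathbb E[v\,\partial_i\partial_jh]$, which converge absolutely by hypothesis. This justifies both uses of the lemma and proves both identities. $\square$

## Appendix B. Gradient Identities for Continuous Exponential-family Mixtures

### B.1 Proof of Theorem 3

Row $j$ of the system $[\nabla_z\Psi]f=\partial_\lambda\Psi$ reads
$$q_jf_j+\sum_{k<j}f_k\,\partial_k\psi_j=\partial_\lambda\psi_j.\tag{3}$$
By induction, $f_k$ depends only on $z_{1:k}$, so the coefficients $f_k$ in the sum are constant in $z_j$. By (2), $q_jf_j$ is therefore locally AC in $z_j$ on almost every line. Differentiating (3) in $z_j$ gives, almost everywhere,
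$$\partial_j(q_jf_j)+\sum_{k<j}f_k\,\partial_kq_j=\partial_\lambda q_j.\tag{4}$$

Now apply the product rule to $qf_k=(q_kf_k)\prod_{j\ne k}q_j$, in which the factors $q_j$ with $j<k$ are constant in $z_k$. Summing over $k$ and using (4), we get the continuity equation
$$\sum_k\partial_k(qf_k)=\sum_j\frac q{q_j}\Big(\partial_j(q_jf_j)+\sum_{k<j}f_k\,\partial_kq_j\Big)=\sum_j\frac q{q_j}\,\partial_\lambda q_j=\partial_\lambda q.$$
By Property 1, each $hqf_j$ is locally AC on almost every line in direction $j$, and
$$\sum_j\partial_j(hqf_j)=h\,\partial_\lambda q+q\sum_jf_j\,\partial_jh.\tag{5}$$
Each term on the left integrates to zero, by (i), (ii) and the fundamental theorem of calculus along $z_j$. By (1), the first term on the right is integrable, with integral $\partial_\lambda\mathbb E_q[h]$. The remaining term is therefore integrable, with integral $-\partial_\lambda\mathbb E_q[h]$. $\square$

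### B.2 Comparison of Hypotheses

Lin et al. require that $\tilde f_j=hf_j\prod_{k>j}q_k$ satisfy the conditions of their univariate Stein lemma for the density $q_j$. We have
$$hqf_j=(q_1\cdots q_{j-1})\,\tilde f_jq_j,$$
and the first factor is constant in $z_j$. Their boundary condition $\tilde f_jq_j\to0$ is thus exactly (ii). Moreover,
$$\partial_j(hqf_j)=q_1\cdots q_j\Big(\partial_j\tilde f_j+\tilde f_j\,\frac{\partial_jq_j}{q_j}\Big).$$
The two terms in parentheses are the two integrands of their Stein lemma, so (i) follows from their convention that expectations are well-defined in the product measure. Indeed, the two expectations that their Appendix D adds together are $\mathbb E_q[\partial_j(hqf_j)/q]$ for $j=1,2$. That appendix uses (2) to compute $\partial_1f_1$ and $\partial_2f_2$, and their definition of $f$ already requires $q_j>0$.

### B.3 Proof of Corollary 3.1

Condition (ii) was used only to show that $\int\partial_j(hqf_j)=0$. We obtain this instead from Lemma 1 along $z_j$, with $G=qf_j$. The product $G\,\partial_jh$ is integrable by hypothesis, and $h\,\partial_jG$ is then integrable by (i).

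It remains to check the endpoints. For almost every $z_{1:j-1}$, equation (3) shows that $q_jf_j\to0$ as $z_j$ tends to either endpoint. The later conditional densities integrate to one, so
$$\int|G|\,dz_{j+1:d}=q_1\cdots q_{j-1}\,|q_jf_j|\longrightarrow0,$$
where there is no integration if $j=d$. Apply Fatou's lemma along a sequence tending to each endpoint. This gives $\liminf|G|=0$ at both ends of almost every line in direction $j$, as Lemma 1 requires. $\square$
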